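\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\va}{\bs a}\newcommand{\vb}{\bs b}\newcommand{\ve}{\bs e}
\newcommand{\vg}{\bs g}\newcommand{\vv}{\bs v}\newcommand{\vw}{\bs w}
\newcommand{\vz}{\bs z}\newcommand{\vxi}{\bs\xi}\newcommand{\vo}{\bs\omega}
\newcommand{\vze}{\bs\zeta}\newcommand{\xb}{\bar{\bs\xi}}\newcommand{\wh}{\widehat{\bs w}}
\newcommand{\mK}{\bs K}\newcommand{\mP}{\bs P}\newcommand{\mG}{\bs G}
\newcommand{\mD}{\bs D}\newcommand{\mR}{\bs R}\newcommand{\mI}{\bs I}
\newcommand{\E}{\mathbb E}\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
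\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{Precise Analysis of Multi--Task Learning with Any Number of Tasks and as Few as One Sample per Task}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alrashdi, Dhifallah and Sifaou computed the limiting generalization error of regularized multi--task learning for a fixed number of tasks, Gaussian inputs, and sample sizes proportional to the dimension. We prove a finite--sample version whose error bound holds for each individual task and does not depend on the number of tasks. The tasks may be coupled through any weighted graph, the loss may be non--smooth, and a task may own a single sample. For smooth losses and non--degenerate problems, the error is of order $k^{-1/2}$ in the model dimension $k$, and this order is optimal. We also prove that the predictions hold for inputs with independent sub--Gaussian entries. Two consequences follow. With many tasks and few samples per task, combining tasks is equivalent to pooling the data and replacing the loss by its Moreau envelope. For the squared loss, every positive coupling moves the ridgeless double descent peak to the point where $k$ equals the total number of samples.
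\end{abstract}

\section{Introduction}
\subsection{Motivation}
A standard way to learn $T$ related tasks is to fit one linear model per task and to penalize the differences between the models \cite{EP,EMP}. Alrashdi, Dhifallah and Sifaou \cite{ADS} analyzed this method for misspecified perceptron models. Their main result \cite[Theorem 2]{ADS} expresses the limiting generalization error of each task through a deterministic min--max problem. It assumes that $T$ is fixed, that the inputs are Gaussian, and that the sample size of every task is proportional to the dimension. Large collections of tasks are treated by sending $T$ to infinity after the dimension, and non--Gaussian inputs are left as an open direction.

However, sharing information matters most when the tasks are numerous and none of them has enough data to be learned alone. An iterated limit does not describe this situation. In fact, we will see that the large--$T$ formula of \cite{ADS} lacks a term of constant order there. This calls for an analysis whose accuracy is independent of $T$.

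\subsection{Summary of Contributions}
Our main result is Theorem \ref{thm:gen}. It compares the multi--task estimator with the solution of a deterministic strongly convex problem, task by task and at finite dimensions. It strengthens \cite[Theorem 2]{ADS} in four ways.

First, the number of tasks is unrestricted, and the proportional scaling is replaced by one inequality which allows a single sample per task. The predictions hold for all tasks simultaneously as long as $\log T$ is at most a small power of $k$. Second, the convergence is quantitative. The rate is polynomial in general, including for the hinge loss, and it is the optimal $k^{-1/2}$ for smooth losses in non--degenerate Gaussian problems. Third, the hidden vectors and the graph that couples the tasks are arbitrary, with no bound on the degrees or the weights. Fourth, the same predictions hold for non--Gaussian inputs when the hidden vectors have no large entries.

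We then specialize to the model of \cite{ADS}. Theorem \ref{thm:sym} gives three scalar equations that are valid uniformly in $T$. Corollary \ref{cor:few} identifies the implicit regularization in the few--sample regime. Corollary \ref{cor:dd} proves, for least squares regression, the shift of the interpolation peak that was observed numerically in \cite{ADS}.

Our analysis requires isotropic inputs and a positive ridge parameter. The constants are polynomial in the inverse of that parameter. We have not optimized the exponents for non--smooth losses or non--Gaussian inputs.

\subsection{Related Work}
The analysis in \cite{ADS} rests on a multivariate form \cite{DL} of the convex Gaussian min--max theorem (CGMT) \cite{TAH}. The version of this comparison in \cite{AGH} loses a factor $2^T$ in probability. The recent matrix version \cite{GMH} keeps the number of blocks fixed and gives no rate for the comparison of means.

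For the squared loss the estimator is explicit, and random matrix theory applies \cite{TCT,Ilb}. In this line, Schnoor, Tiomoko and Jung \cite{STJ} obtain test errors for graph Laplacians and other bounded coupling matrices. Cheng, Chadha and Duchi \cite{CCD} let the number of tasks grow, with sample sizes proportional to the dimension. These works allow input covariances that we do not treat, but they are specific to least squares. Universality for a single task is studied in \cite{EK,MS,HS}. We are not aware of an earlier characterization for general convex losses that is uniform in the number of tasks.

Our proof does not use the CGMT, and it borrows several known ideas. The leave--one--out expansion follows El Karoui \cite{EK}, and our smoothness condition is the self--concordance of Bach \cite{Bach}. Lifting a system of scalar equations to a convex problem was used in \cite{MRSY,CMW,BK} to prove existence and uniqueness. Lemma \ref{lem:avg} is a weighted form of stability arguments from \cite{BE,FV,BKZ}. The new ingredient is to apply the classical maximum principle for graph Laplacians to both the estimator and the lifted problem. This keeps every error local to a task.

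\subsection{Notations}
Vectors and matrices are written in bold. We use $\norm{\cdot}$ for the Euclidean and operator norms, $\norm{\cdot}_\infty$ for the largest absolute entry, and $\norm{X}_m=(\E\norm{X}^m)^{1/m}$. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. All other constants are collected in one parameter $A\ge2$. Derivatives of a loss $\ell(y;x)$ and its convex conjugate $\ell^\star$ refer to the second argument. The Moreau envelope is $\mathcal M_\ell(y;z;\nu)=\min_x\{\ell(y;x)+(x-z)^2/(2\nu)\}$, and it equals $\ell$ for $\nu=0$. We set $\sign(0)=1$.

\section{Learning Models}
\subsection{Training Model}
Task $t\in\{1,\dots,T\}$ has a deterministic hidden vector $\vxi_t\in\R^p$ and $n_t\ge1$ samples
\[
y_{t,i}=\varphi(\va_{t,i}^\top\vxi_t),\qquad 1\le i\le n_t .
\]
The function $\varphi$ may use its own independent randomness, and all samples are independent. The learner sees only the restriction $\vb_{t,i}\in\R^k$ of $\va_{t,i}$ to a set $\cS$ of $k$ coordinates. Let $\kappa_t=k/n_t$. Let $\xb_t\in\R^k$ be the unit vector in the direction of the restriction $\vxi_{t,\cS}$, or any unit vector if that restriction vanishes.

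\begin{assumption}[Inputs]\label{as:in}
One of the following holds.
\begin{itemize}
\item[(G)] The inputs are standard Gaussian vectors.
\item[(N)] The entries of each input are independent and centered, with unit variance and $\norm{\cdot}_m\le A\sqrt m$ for all $m\ge1$. The model is one of the validation models of Section \ref{sec:perf}, and $\norm{\vxi_t}\ge1/A$ for all $t$.
\end{itemize}
\end{assumption}
In both cases we let $(S_t,Y_t)$ have the law of $(\vg_\cS^\top\xb_t,\varphi(\vg^\top\vxi_t))$ for a standard Gaussian $\vg\in\R^p$. The letter $H$ denotes an independent standard Gaussian variable.

\subsection{A Multi--Task Learning Algorithm}
Given symmetric weights $W_{st}\ge0$, the estimator $(\wh_t)_{t\le T}$ minimizes
\begin{equation}\label{eq:mtl}
\sum_{t=1}^T\frac1{n_t}\sum_{i=1}^{n_t}\ell(y_{t,i};\vb_{t,i}^\top\vw_t)
+\frac{\gamma_1}2\sum_{t=1}^T\norm{\vw_t}^2+\frac12\sum_{s<t}W_{st}\norm{\vw_s-\vw_t}^2 .
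\end{equation}
The two penalties add up to $\frac12\sum_{s,t}K_{st}\vw_s^\top\vw_t$, where $\mK$ is $\gamma_1\mI$ plus the Laplacian of the weights. Put $\mP=\mK^{-1}$ and $\bar P=\max_tP_{tt}$. The formulation studied in \cite{ADS} is the case $W_{st}=\gamma_2/T$, for which
\[
\bar P=\frac1{T\gamma_1}+\frac{1-1/T}{\gamma_1+\gamma_2}.
\]

\begin{assumption}[Loss]\label{as:loss}
The function $\ell(y;\cdot)$ is convex and nonnegative, and its right derivative satisfies $|\ell'(y;x)-\ell'(y;x')|\le A(1+|x-x'|)$. Moreover, $\norm{\ell(y_{t,i};0)}_m\le Am$ and $\norm{\ell(Y_t;0)}_m\le Am$ for all $m\ge1$.
\end{assumption}
This covers the squared, logistic, hinge, absolute and Huber losses. We call the loss \emph{smooth} if it is also $C^3$, with $\ell''\le A$ and $|\ell'''|\le A\ell''$. The squared and logistic losses are smooth.

\begin{assumption}[Regularization]\label{as:reg}
We have $\gamma_1\ge1/A$ and $k\bar P\le A\min_tn_t$.
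\end{assumption}
Since $\bar P\le1/\gamma_1$, this holds for a suitable $A$ in the proportional regime of \cite{ADS} with $\gamma_1>0$, for every graph and every $T$. For $W_{st}=\gamma_2/T$, it also holds with $n_t=1$ once $T$ and $\gamma_2$ are at least of order $k$.

\subsection{Performance Measure}\label{sec:perf}
Task $t$ predicts the label of a fresh input $\va$, distributed as in Assumption \ref{as:in}, by $\widehat\varphi(\va_\cS^\top\wh_t)$. Given the training data, its generalization error is
\[
\widehat\cE_t=4^{-\vartheta}\,\E\big[(\varphi(\va^\top\vxi_t)-\widehat\varphi(\va_\cS^\top\wh_t))^2\big],
\]
with $\vartheta=0$ for regression and $\vartheta=1$ for classification. Define
\[
\widehat q_t=\xb_t^\top\wh_t,\qquad \widehat r_t=\norm{\wh_t-\widehat q_t\xb_t},\qquad
\cE_t(q,r)=4^{-\vartheta}\,\E\big[(Y_t-\widehat\varphi(qS_t+rH))^2\big].
\]
For Gaussian inputs, $\widehat\cE_t=\cE_t(\widehat q_t,\widehat r_t)$ exactly, whatever $\varphi$ and $\widehat\varphi$ are.

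\noindent{\bf Validation Models}: In the \emph{regression model}, $\varphi$ and $\widehat\varphi$ are the identity and $\ell(y;x)=f(y-x)$. In the \emph{classification model}, both are the sign function and $\ell(y;x)=f(yx)$. In both we require $f(0)\le A$ and $\norm{\vxi_t}\le A$. The moment conditions of Assumption \ref{as:loss} then follow from its other conditions, after replacing $A$ by a power of $A$. The classification error is discontinuous at $(q,r)=(0,0)$. We therefore use the weight $\chi(q,r)=\min\{1,\sqrt{q^2+r^2}\}$ for classification, and $\chi=1$ for regression.

\section{Symmetric Multi--Task Formulation}\label{sec:sym}
This section considers the symmetric setting of \cite{ADS}. The inputs are Gaussian, the model is a validation model with a smooth loss, $n_t=n$, $\kappa=k/n$ and $W_{st}=\gamma_2/T$. The hidden vectors are $\vxi_t=\vv_0+\sigma\vv_t$, where $\vv_0,\dots,\vv_T$ are uniform on the unit sphere and independent of each other and of the inputs. The similarity is $\rho=1/(1+\sigma^2)$.

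\subsection{Precise Predictions}
For $V\ge0$, let $\psi(y;z;V)$ be the unique solution $u$ of $u=\ell'(y;z-Vu)$. It is the derivative of $\mathcal M_\ell(y;z;V)$ in $z$. Given a pair $(S,Y)$ and $x=(q,r,V)$, set $Z=qS+rH$ and $\psi=\psi(Y;Z;V)$, and define
\begin{equation}\label{eq:dtb}
d(x)=\E[\partial_z\psi],\qquad\theta(x)=q\,d(x)-\E[S\psi],\qquad\beta(x)=\norm{\psi}_2 .
\end{equation}
In this section $S$ and $S'$ are independent standard Gaussian variables,
\begin{equation}\label{eq:Y}
Y=\varphi\Big(\rho^{-1/2}\big[\sqrt{k/p}\,S+\sqrt{1-k/p}\,S'\big]\Big),
\end{equation}
and $\cE(q,r)$ is the error function of $(S,Y)$. Write
\[
g_0=\frac1{\gamma_1+d},\qquad g_1=\frac1{\gamma_1+\gamma_2+d},\qquad\rho_T=\rho+\frac{1-\rho}T,
\]
and consider the system
\begin{equation}\label{eq:sym}
\begin{aligned}
V&=\kappa\big[g_0/T+(1-1/T)g_1\big],\\
q&=\theta\big[\rho_Tg_0+(1-\rho_T)g_1\big],\\
q^2+r^2&=\theta^2\big[\rho_Tg_0^2+(1-\rho_T)g_1^2\big]+\kappa\beta^2\big[g_0^2/T+(1-1/T)g_1^2\big].
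\end{aligned}
\end{equation}

\begin{theorem}[Symmetric Analysis, Uniformly in $T$]\label{thm:sym}
Suppose that Assumptions \ref{as:loss} and \ref{as:reg} hold, $|\sigma|\le A$ and $p\le Ak$. Then \eqref{eq:sym} has a solution with $r,V\ge0$, and its components $(q^\star,r^\star)$ are unique. For every task $t$ and every $m\ge1$,
\[
\chi(q^\star,r^\star)\,\norm{\widehat\cE_t-\cE(q^\star,r^\star)}_m\le(Am)^Ck^{-c}.
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:sym}, where the two corollaries below are also proved.
\end{proof}
The equations \eqref{eq:sym} are the stationarity conditions of the scalar problem in \cite[Theorem 1]{ADS}, whose multiplier is $\gamma_1+d$. Hence the finite--$T$ formula remains accurate however $T$, $n$ and $\gamma_2$ vary with $k$ under Assumption \ref{as:reg}.

\subsection{Regularization Effects of Many Small Tasks}
Fix $n$, $\sigma$, $\gamma_1$ and the loss. Let $k\to\infty$ in such a way that $k/p$ has a positive limit and
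\begin{equation}\label{eq:few}
\frac k{nT}\to\kappa_0\in(0,\infty),\qquad\frac k{n\gamma_2}\to\nu\in[0,\infty).
\end{equation}
Then \eqref{eq:sym} becomes
\begin{equation}\label{eq:fewsys}
V=\nu+\kappa_0g_0,\qquad q=\rho\theta g_0,\qquad q^2+r^2=(\rho\theta^2+\kappa_0\beta^2)g_0^2 .
\end{equation}
The terms with $\kappa_0$ reflect the error in estimating the shared vector. They vanish if $T\to\infty$ at fixed $\kappa$, so they are absent from \cite[Lemma 1]{ADS}.

\begin{corollary}[Implicit Smoothing of the Loss]\label{cor:few}
Consider a single task with ratio $\kappa_0$, ridge parameter $\gamma_1$, loss $\mathcal M_\ell(\cdot\,;\cdot\,;\nu)$ and labels $\varphi(\va^\top\vv_0+\sigma G)$, where $G$ is independent standard Gaussian noise. For classification, assume that its deterministic problem \eqref{eq:det} has a nonzero solution. Then, under \eqref{eq:few}, each $\widehat\cE_t$ converges in probability to the error that \eqref{eq:det} predicts for this single task.
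\end{corollary}
Thus the task--specific parts of the hidden vectors act as label noise, and the task--specific parts of the estimator smooth the loss. Unlike the separate formulation of \cite{ADS}, this equivalent problem has no penalty involving the hidden vectors.

\subsection{Double Descent Effects}
\begin{corollary}[Location of the Peak]\label{cor:dd}
Consider the regression model with $\ell(y;x)=(y-x)^2/2$. Fix $T$, $\kappa$, $\rho$, $k/p<1$ and $\gamma_2>0$. As $\gamma_1\downarrow0$, the prediction $\cE(q^\star,r^\star)$ stays bounded if $\kappa\ne T$ and tends to infinity if $\kappa=T$.
\end{corollary}
For $T\ge2$, any positive coupling therefore removes the divergence at $\kappa=1$ and creates one at $\kappa=T$.

\section{General Multi--Task Formulation}
We return to arbitrary sample sizes, graphs and hidden vectors, and to losses that need not be smooth.

\subsection{Definitions}
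Extend $\R^k$ to $\R^k\oplus\R^T$, and let $\ve_1,\dots,\ve_T$ be the standard basis of the second summand. For $\vo$ in this space, put $q_t(\vo)=\ip{\xb_t}{\vo}$ and $r_t(\vo)=\norm{\vo-q_t(\vo)\xb_t}$. Define
\begin{equation}\label{eq:Lam}
\Lambda_t(\vo)=\sup_{u\in L^2:\ \E[uH]\ge0}\Big\{\E\big[u\,(q_t(\vo)S_t+r_t(\vo)H)-\ell^\star(Y_t;u)\big]-\sqrt{\kappa_t}\,\norm u_2\ip{\ve_t}{\vo}\Big\},
\end{equation}
where $u$ is a function of $(S_t,Y_t,H)$. The deterministic formulation is
\begin{equation}\label{eq:det}
\min_{\vo_1,\dots,\vo_T}\ \sum_{t=1}^T\Lambda_t(\vo_t)+\frac12\sum_{s,t}K_{st}\ip{\vo_s}{\vo_t}.
\end{equation}
It has the same penalty as \eqref{eq:mtl}. The direction $\ve_t$ represents fitting the noise in the sample of task $t$.

Each $\Lambda_t$ is a supremum of continuous convex functions. The choice $u=0$ gives $\Lambda_t\ge0$, and $\ell^\star(y;\cdot)\ge-\ell(y;0)$ gives $\Lambda_t(0)\le A$. Hence \eqref{eq:det} has a unique solution $(\vo_t^\star)$. We set
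\[
q_t^\star=q_t(\vo_t^\star),\qquad r_t^\star=r_t(\vo_t^\star),\qquad
\Delta_t=|\widehat q_t-q_t^\star|+|\widehat r_t-r_t^\star| .
\]

For a smooth loss, \eqref{eq:det} reduces to $3T$ scalar equations. Given $x_t=(q_t,r_t,V_t)$ for all $t$, let $d_t,\theta_t,\beta_t$ be the quantities \eqref{eq:dtb} for $(S_t,Y_t)$ at $x_t$, and set
\begin{equation}\label{eq:map}
\mG=\big(\mK+\mathrm{diag}(d_t)\big)^{-1},\qquad
\vo_t=\sum_sG_{ts}\big(\theta_s\xb_s+\sqrt{\kappa_s}\beta_s\ve_s\big),\qquad
\widetilde x_t=\big(q_t(\vo_t),\,r_t(\vo_t),\,\kappa_tG_{tt}\big).
\end{equation}
Lemma \ref{lem:det} shows that the equations $\widetilde x_t=x_t$ have a solution, and that every solution gives $\vo=\vo^\star$.

\subsection{Non--Asymptotic Predictions}
\begin{theorem}[General Analysis, Uniformly in $T$]\label{thm:gen}
Suppose that Assumptions \ref{as:in}--\ref{as:reg} hold. There are absolute constants $C,c>0$ such that the following hold for all $p$, $k$, $T$, $(n_t)$, every task $t$ and every $m\ge1$.
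\begin{itemize}
\item[(a)] In case (G), $\norm{\Delta_t}_m\le(Am)^Ck^{-c}$.
\item[(b)] In case (G) with a smooth loss, and with $r_0=\min\{1,\min_sr_s^\star\}$,
\[
\norm{\Delta_t}_2\le A^C\min\big\{k^{-1/4},\ k^{-1/2}/r_0\big\}.
\]
\item[(c)] In case (N), $\norm{\Delta_t}_m\le(Am)^C\tau^c$, where $\tau=\max_s\max\{\norm{\vxi_s}_\infty,\norm{\xb_s}_\infty\}$.
\end{itemize}
For the validation models, the same bounds hold with $\Delta_t$ replaced by $\chi(q_t^\star,r_t^\star)\,|\widehat\cE_t-\cE_t(q_t^\star,r_t^\star)|$.
\end{theorem}
\begin{proof}
See Appendices \ref{app:max}--\ref{app:err}.
\end{proof}

Taking $m=\log(eT)$ in (a) gives
\[
\E\max_t\Delta_t\le e\,(A\log(eT))^Ck^{-c},
\]
so that $\exp(k^c)$ tasks can be controlled at once. With the weights and the limiting hidden vectors of \cite{ADS}, the equations $\widetilde x_t=x_t$ are the stationarity conditions of the min--max problem in \cite[Theorem 2]{ADS}, whose multipliers are $\gamma_1+d_t$.

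Part (b) gives the rate $k^{-1/2}$ whenever $r_0$ is bounded below. Appendix \ref{app:err} shows that
\begin{equation}\label{eq:r0}
(r_t^\star)^2\ge\min_s(\kappa_s\beta_s^2)\,\max\Big\{\frac1{(K_{tt}+A)^2},\ \frac1{T(\gamma_1+A)^2}\Big\}.
\end{equation}
It also shows that $\beta_s$ is bounded below for classification with the squared or logistic loss, and for least squares regression when $\norm{\vxi_{s,\cS^c}}$ is bounded below. For these models, the rate $k^{-1/2}$ holds in the proportional regime with bounded $K_{tt}$ and any $T$, and also in the regime \eqref{eq:few}. The same appendix gives such a problem in which the standard deviation of $\widehat q_t$ is at least $ck^{-1/2}$. Hence no deterministic prediction has a better rate in general.

\section{Conclusion}
We characterized the generalization error of every task in graph--regularized multi--task learning, with an accuracy that does not depend on the number of tasks. The characterization covers one sample per task, non--smooth losses and non--Gaussian inputs. It shows that many small tasks behave like one pooled task with a smoothed loss. Task--dependent input covariances, and the optimal rate for non--smooth losses, remain open.

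\appendices
\section{Conventions and a Maximum Principle}\label{app:max}
Put $\eps=k^{-1/2}$. For a deterministic $a\ge0$, we write $X\prec a$ or $X=O_\prec(a)$ if $\norm X_m\le(Am)^Ca$ for all $m\ge1$. The absolute constant $C$ is the same for all task and sample indices. By the inequalities of H\"older and Minkowski, a fixed number of such bounds can be multiplied, and any number can be added. They are preserved by conditional expectations.

For an input $\vb$ and deterministic $\vv$ and $\bs Q$, the inequalities of Hoeffding and Hanson--Wright \cite{RV} give
\begin{equation}\label{eq:hw}
\vb^\top\vv\prec\norm\vv,\qquad\vb^\top\bs Q\vb-\tr\bs Q\prec\sqrt k\,\norm{\bs Q},\qquad\norm\vb\prec\sqrt k .
\end{equation}
For vectors $\vz_1,\dots,\vz_T$ in a Euclidean space, we write $(\mK\vz)_t=\sum_sK_{ts}\vz_s$.

\begin{lemma}[Maximum Principle]\label{lem:max}
Let $\mD$ be diagonal with entries in $[0,A]$, and let $\mG=(\mK+\mD)^{-1}$. Then $0\le G_{ts}\le P_{ts}\le\bar P$ and $\sum_sP_{ts}=1/\gamma_1\le A$. Moreover, for $f,g,h\in\R^T$:
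\begin{itemize}
\item[(a)] If $f\ge0$ and $\ip{\vz_t}{(\mK\vz)_t}\le f_t\norm{\vz_t}$ for all $t$, then $\norm{\vz_t}\le(\mP f)_t$.
\item[(b)] If $\ip{\vz_t}{(\mK\vz)_t}\le f_t+\frac{\gamma_1}2\norm{\vz_t}^2$ for all $t$, then $\norm{\vz_t}^2\le2(\mP f)_t$.
\item[(c)] $\norm{\vz_t}^2\le\bar P\sum_s\ip{\vz_s}{(\mK\vz)_s}$.
\item[(d)] If $f=\mP(g-\mD f)+h$, then $|f_t-(\mG g)_t|\le|h_t|+A\sum_sP_{ts}|h_s|$.
\end{itemize}
\end{lemma}
\begin{proof}
If $(\mK+\mD)f\ge0$ and $f_t$ is the smallest entry of $f$, then $(\gamma_1+D_{tt})f_t\ge((\mK+\mD)f)_t\ge0$. Thus $\mG$ and $\mP$ have nonnegative entries, and so does $\mP-\mG=\mP\mD\mG$. The other two claims about $\mP$ follow from $\mP\succeq0$ and $\mK\bs1=\gamma_1\bs1$.

Let $a_t=\norm{\vz_t}$ and $a^2=(a_t^2)_t$. The off--diagonal entries of $\mK$ are nonpositive, so
\[
\ip{\vz_t}{(\mK\vz)_t}\ge a_t(\mK a)_t\ge\tfrac12(\mK a^2)_t+\tfrac{\gamma_1}2a_t^2 .
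\]
In (a) this gives $\mK a\le f$; note that $(\mK a)_t\le0$ when $a_t=0$. In (b) it gives $\mK a^2\le2f$. In both cases we multiply by $\mP$. Part (c) is the Cauchy--Schwarz inequality for the inner product defined by $\mK$. For (d), we have $(\mI+\mP\mD)^{-1}=\mG\mK=\mI-\mG\mD$, so $f=\mG g+h-\mG\mD h$.
\end{proof}

At the solution of \eqref{eq:det}, $-(\mK\vo^\star)_t$ is a subgradient of $\Lambda_t$ at $\vo_t^\star$. Hence $\ip{\vo_t^\star}{(\mK\vo^\star)_t}\le\Lambda_t(0)\le A$, and part (b) gives
\begin{equation}\label{eq:obound}
\norm{\vo_t^\star}^2\le2A^2 .
\end{equation}

\section{Analysis of the Deterministic Formulation}\label{app:det}
The loss is smooth in Appendices \ref{app:det}--\ref{app:univ}. Nonnegativity and $\ell''\le A$ imply $\ell'(y;0)^2\le2A\ell(y;0)$. The definition of $\psi$ and implicit differentiation give
\begin{equation}\label{eq:psi}
|\psi|\le|\ell'(y;z)|\le\sqrt{2A\ell(y;0)}+A|z|,\qquad
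\partial_z\psi=\frac{\ell''}{1+V\ell''}\in[0,A],\qquad\partial_V\psi=-\psi\,\partial_z\psi,
\end{equation}
where $\ell''$ is evaluated at $z-V\psi$. One more differentiation gives $|\partial_z^2\psi|\le A^2$ and $|\partial_V\partial_z\psi|\le A^2(1+|\psi|)$. Therefore $d_t$, $\theta_t$ and $\beta_t^2$ are Lipschitz on $\{|q|+r\le M\}$ with constant $A^C(1+M)^2$, and
\begin{equation}\label{eq:growth}
|\theta_t|+\beta_t+\beta_t^2\le A^C(1+q^2+r^2).
\end{equation}
Gaussian integration by parts gives $\E[H\psi]=rd_t$.

The next lemma uses only that the $\xb_t$ are unit vectors orthogonal to all the $\ve_s$. The dimension of the space containing them plays no role.

\begin{lemma}[Existence and Stability]\label{lem:det}
(i) The map $x\mapsto\widetilde x$ in \eqref{eq:map} has a fixed point, and every fixed point gives $\vo=\vo^\star$.

(ii) For any $x$ with $r_t,V_t\ge0$, let
\[
\eta_t=|q_t-\widetilde q_t|+|r_t^2-\widetilde r_t^{\,2}|+\beta_t|V_t-\widetilde V_t| .
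\]
Take either $f_s=\eta_s+\eta_s^2$ for all $s$, or, if $r_0>0$, $f_s=\eta_s^2/r_0^2$ for all $s$. Then
\[
|q_t-q_t^\star|^2+|r_t-r_t^\star|^2\le A^C\big(f_t+(\mP f)_t\big).
\]
\end{lemma}
\begin{proof}
Fix $t$ and drop it from the scalars. Let $\Pi$ be the projection onto the orthogonal complement of $\xb_t$, and let
\[
\bs N=\E[S\psi]\,\xb_t+d\,\Pi\vo_t-\sqrt\kappa\beta\,\ve_t .
\]
By \eqref{eq:map},
\begin{equation}\label{eq:N}
(\mK\vo)_t=-\bs N+d(q-\widetilde q)\xb_t,\qquad\sqrt\kappa\ip{\ve_t}{\vo_t}=\widetilde V\beta .
\end{equation}

(i) Let $x$ be a fixed point. At $\vo_t$, the expression in \eqref{eq:Lam} equals
\[
\E[uZ-\ell^\star(Y;u)]-V\beta\norm u_2\le\E[u(Z-V\psi)-\ell^\star(Y;u)]\le\E\,\ell(Y;Z-V\psi).
\]
Both inequalities are equalities for $u=\psi$, which is admissible because $\E[H\psi]=rd\ge0$. With $u=\psi$ held fixed, the expression in \eqref{eq:Lam} is a convex minorant of $\Lambda_t$ that touches it at $\vo_t$ and has the subgradient $\bs N$ there. Thus $-(\mK\vo)_t\in\partial\Lambda_t(\vo_t)$ for all $t$, and $\vo=\vo^\star$.

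For existence, extend the map to $\R^{3T}$ by using $|r_t|$ and $|V_t|$, and replace $\ell$ by $\lambda\ell$ with $\lambda\in[0,1]$. The map is continuous in $(\lambda,x)$ and constant at $\lambda=0$. By the previous paragraph and \eqref{eq:obound}, all its fixed points satisfy $q_t^2+r_t^2\le2A^2$ and $0\le V_t\le A$, for every $\lambda$. Homotopy invariance of the Brouwer degree gives a fixed point at $\lambda=1$.

(ii) Use stars for the quantities at a fixed point. Put $\vz=\vo-\vo^\star$, $h=\norm{\psi-\psi^\star}_2$ and $\mu=|r-\widetilde r|$. By Cauchy--Schwarz,
\[
\ip{d\,\Pi\vo_t-d^\star\Pi\vo_t^\star}{\vz_t}\ge(d\widetilde r-d^\star r^\star)(\widetilde r-r^\star)
\ge\E[H(\psi-\psi^\star)](\widetilde r-r^\star)-A\mu\norm{\vz_t}.
\]
Using \eqref{eq:N}, and then replacing $(\widetilde q,\widetilde r,\widetilde V)$ by $(q,r,V)$, we obtain
\[
\ip{\bs N-\bs N^\star}{\vz_t}\ge\E[(\psi-\psi^\star)(Z-Z^\star)]-(\beta-\beta^\star)(V\beta-V^\star\beta^\star)-h(\eta+\mu)-A\mu\norm{\vz_t}.
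\]
Since $\E[\psi\psi^\star]\le\beta\beta^\star$,
\[
(\beta-\beta^\star)(V\beta-V^\star\beta^\star)\le\E[(\psi-\psi^\star)(V\psi-V^\star\psi^\star)].
\]
With $X=Z-V\psi$, the first two terms of the lower bound are therefore at least $\E[(\psi-\psi^\star)(X-X^\star)]$. This is at least $h^2/A$, because $\psi=\ell'(Y;X)$ and $0\le\ell''\le A$. It follows that
\begin{equation}\label{eq:local}
\ip{\vz_t}{(\mK\vz)_t}\le-\frac{h^2}A+(h+A\norm{\vz_t})(\eta+\mu)\le A^C(\eta^2+\mu^2)+\frac{\gamma_1}4\norm{\vz_t}^2 .
\end{equation}

We have two bounds on $\mu$. First, $\mu^2\le\eta$. Second, $\widetilde r\mu\le\eta$, so
\[
r_0\mu^2\le(\widetilde r+\norm{\vz_t})\mu^2\le\eta(\mu+\norm{\vz_t}),
\]
and hence $\mu^2\le(\eta/r_0)^2+2(\eta/r_0)\norm{\vz_t}$. For either choice of $f$, the right side of \eqref{eq:local} is thus at most $A^Cf_t+\frac{\gamma_1}2\norm{\vz_t}^2$. Lemma \ref{lem:max}(b) gives $\norm{\vz_t}^2\le A^C(\mP f)_t$. Finally, $|q-q^\star|\le\eta+\norm{\vz_t}$ and $|r-r^\star|\le\mu+\norm{\vz_t}$.
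\end{proof}

\section{Sharp Analysis of the Multi--Task Formulation}\label{app:loo}
We now show that the estimator gives an approximate fixed point of \eqref{eq:map}. Index all samples by a single letter $i$, and let $t(i)$ be the task of sample $i$. Let $u_i$ and $\ell_i''$ be the first two derivatives of $\ell(y_i;\cdot)$ at $\vb_i^\top\wh_{t(i)}$. The optimality conditions of \eqref{eq:mtl} are
\begin{equation}\label{eq:kkt}
\wh_t=-\sum_ic_i^tu_i\vb_i,\qquad c_i^t=\frac{P_{t,t(i)}}{n_{t(i)}} .
\end{equation}
The weights satisfy $0\le c_i^t\le A/k$ and $\sum_ic_i^t\le A$. The argument that gave \eqref{eq:obound} also gives
\begin{equation}\label{eq:wbound}
\norm{\wh_t}^2\le2\sum_ic_i^t\,\ell(y_i;0)\prec1 .
\end{equation}

Let $\mR$ be the inverse Hessian of \eqref{eq:mtl} at $\wh$, with $k\times k$ blocks $\mR_{ts}$. The Hessian is $\mK\otimes\mI$ plus a positive semidefinite block diagonal matrix. For the inverse of any such matrix, Lemma \ref{lem:max}(a) applied to $\vz_t=\mR_{ts}\vv$ gives $\norm{\mR_{ts}}\le P_{ts}$. Define
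\[
\Gamma_{ts}=\tfrac1k\tr\mR_{ts},\qquad\widehat V_t=\kappa_t\Gamma_{tt}\in[0,A],\qquad\widehat x_t=(\widehat q_t,\widehat r_t,\widehat V_t).
\]
Let $\vw^i,\mR^i,\Gamma^i,V^i,x^i$ be the same objects after the term of sample $i$ is deleted from \eqref{eq:mtl}, with the $n_t$ unchanged. They are independent of sample $i$ and satisfy the same bounds.

\subsection{Removing One Sample}
\begin{lemma}\label{lem:loo}
Let $s=t(i)$. In both cases of Assumption \ref{as:in}, for all tasks $t,t'$ and all $j\ne i$,
\begin{gather}
u_i\prec1,\qquad\wh_t-\vw_t^i\prec\eps,\label{eq:l1}\\
\vb_j^\top(\wh_t-\vw_t^i)\prec\eps,\qquad
\vb_i^\top(\wh_t-\vw_t^i)+\kappa_s\Gamma_{ts}^iu_i\prec\eps,\label{eq:l2}\\
\Gamma_{tt'}-\Gamma_{tt'}^i\prec\bar P\eps,\qquad
\frac1k\vb_i^\top\mR_{ts}\vb_i-\frac{\Gamma_{ts}}{1+\widehat V_s\ell_i''}\prec\bar P\eps .\label{eq:l3}
\end{gather}
\end{lemma}
\begin{proof}
\emph{Step 1: first--order bounds.} The gradient of the objective without sample $i$ vanishes at $\vw^i$. At $\wh$, it equals $-u_i\vb_i/n_s$ in block $s$ and zero elsewhere. By convexity, $u_i\vb_i^\top(\wh_s-\vw_s^i)\le0$. Since $\ell'$ is monotone, it follows that $|u_i|\le|\ell'(y_i;\vb_i^\top\vw_s^i)|\prec1$. Convexity of the loss of each task and Lemma \ref{lem:max}(a) give $\norm{\wh_t-\vw_t^i}\le c_i^t|u_i|\norm{\vb_i}\prec\eps$. This proves \eqref{eq:l1}.

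\emph{Step 2: an energy estimate.} For $j\ne i$, put
\[
\lambda_j=\frac{\sqrt k\,P_{t(j),s}}{n_s}\le\frac{\sqrt k\,\bar P}{n_s}\le A\eps,\qquad
\delta_j'=\frac{\vb_j^\top\mR^i_{t(j),s}\vb_i}{n_s}.
\]
Then $\sum_j\lambda_j/n_{t(j)}\le A\sqrt k/n_s$. Conditioning on the samples other than $i$, \eqref{eq:hw} gives $\delta_j'\prec\lambda_j$.

Suppose that vectors $\vze_t$ and scalars $g_j$ satisfy, with $z_j=\vb_j^\top\vze_{t(j)}$,
\begin{equation}\label{eq:en}
(\mK\vze)_t+\frac1{n_t}\sum_{j\ne i:\ t(j)=t}g_j\vb_j=0,\qquad-z_jg_j\le U_j+|z_j|U_j',
\end{equation}
where $0\le U_j\prec\eps^2\lambda_j^2$ and $0\le U_j'\prec\eps^2\lambda_j$. We claim that $\vze_t\prec\bar P/n_s$. Indeed, let $B^2=\bar P\sum_t\ip{\vze_t}{(\mK\vze)_t}$. Lemma \ref{lem:max}(c) gives $\norm{\vze_t}\le B$, so
\[
B^2\le\bar P\sum_j\frac{U_j}{n_{t(j)}}+B\bar P\sum_j\frac{\norm{\vb_j}U_j'}{n_{t(j)}}
=O_\prec\Big(\frac{\bar P^2}{n_s^2}\Big)+B\,O_\prec\Big(\frac{\bar P}{n_s}\Big).
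\]
The claim follows.

\emph{Step 3: expansion of the estimator.} Take $\vze_t=\wh_t-\vw_t^i+u_i\mR_{ts}^i\vb_i/n_s$. Subtracting the two optimality conditions gives the equation in \eqref{eq:en} with $g_j=g(z_j)$, where
\[
g(z)=\ell'(y_j;a+\delta+z)-\ell'(y_j;a)-\alpha\delta,\qquad
a=\vb_j^\top\vw^i_{t(j)},\quad\alpha=\ell''(y_j;a),\quad\delta=-u_i\delta_j' .
\]
The function $g$ is nondecreasing, so $-zg(z)\le|z||g(0)|$.

If $|\delta|>1/(4A)$, then $|g(0)|\le A|\delta|\le16A^3|\delta|^3$.

Suppose now that $|\delta|\le1/(4A)$. By Gr\"onwall's inequality, $|\ell'''|\le2A\alpha$ within distance $1/(2A)$ of $a$. Hence $|g(z)-\alpha z|\le A\alpha(\delta+z)^2$ for $|z|\le|\delta|$. It follows that $g(-4A\delta^2)\le0\le g(4A\delta^2)$ and $|g(0)|\le A^2\delta^2$. Thus $-zg(z)\le0$ for $|z|\ge4A\delta^2$, and $-zg(z)\le4A^3\delta^4$ for the remaining $z$.

So \eqref{eq:en} holds with $U_j=4A^3\delta^4$ and $U_j'=16A^3|\delta|^3$. Step 2 gives $\vze_t\prec\bar P/n_s\le A/k$. The inner product of $\vze_t$ with any input is then $O_\prec(\eps)$, and \eqref{eq:l2} follows from \eqref{eq:hw}.

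\emph{Step 4: the inverse Hessian.} Put $\alpha_i=\ell_i''$ and, for $j\ne i$, $\alpha_j=\ell_j''-\ell''(y_j;\vb_j^\top\vw^i_{t(j)})$. By \eqref{eq:l2}, $\alpha_j\prec\eps$ for $j\ne i$. The resolvent identity gives
\[
|\Gamma_{tt'}-\Gamma_{tt'}^i|\le\bar P\sum_jc_j^t|\alpha_j|\frac{\norm{\vb_j}^2}k\prec\bar P\eps,
\]
where the sum includes $j=i$. This is the first bound in \eqref{eq:l3}.

Let $\widetilde\mR$ be the inverse Hessian at $\wh$ of the objective without sample $i$, and now take $\vze_t=(\widetilde\mR-\mR^i)_{ts}\vb_i/n_s$. The equation in \eqref{eq:en} holds with $g_j=\ell_j''z_j+\alpha_j\delta_j'$. The function $\sqrt{\ell''}$ is $A^{3/2}$--Lipschitz. Its values at $\vb_j^\top\wh_{t(j)}$ and $\vb_j^\top\vw^i_{t(j)}$ are therefore at a distance $h_j\prec\eps$, and $|\alpha_j|\le2h_j\sqrt{\ell_j''}+h_j^2$. Completing the square gives
\[
-z_jg_j\le h_j^2\delta_j'^{\,2}+|z_j|h_j^2|\delta_j'| .
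\]
Step 2 yields $\vze_t\prec\bar P/n_s$. Together with \eqref{eq:hw} and the first bound in \eqref{eq:l3}, this gives $\vb_i^\top\widetilde\mR_{ts}\vb_i/k=\Gamma_{ts}+O_\prec(\bar P\eps)$. The second bound in \eqref{eq:l3} now follows from $\kappa_s\bar P\le A$ and the Sherman--Morrison formula
\[
\mR_{ts}\vb_i=\frac{\widetilde\mR_{ts}\vb_i}{1+\ell_i''\,\vb_i^\top\widetilde\mR_{ss}\vb_i/n_s}.\qedhere
\]
\end{proof}

\subsection{Averaging over the Samples}
Let $\E_i$ denote integration over sample $i$ only, and let $\mathsf D_i=\mathrm{Id}-\E_i$. Call $X$ \emph{negligible} if $\norm X_2\le A^C\eps$ and $X\prec\sqrt\eps$. Write $X\approx X'$ if $X-X'$ is negligible.

\begin{lemma}\label{lem:avg}
Suppose that $X_i\prec1$ and $\mathsf D_jX_i\prec\eps$ for $j\ne i$. Then $\Sigma=\sum_ic_i^t\,\mathsf D_iX_i$ is negligible.
\end{lemma}
\begin{proof}
The $\mathsf D_i$ are commuting orthogonal projections in $L^2$. Hence, for $i\ne j$,
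\[
\E[\mathsf D_iX_i\,\mathsf D_jX_j]=\E[\mathsf D_jX_i\,\mathsf D_iX_j]\le A^C\eps^2 .
\]
Since $\sum_i(c_i^t)^2\le A^2\eps^2$, the $L^2$ bound follows. Next, $\mathsf D_i\Sigma=c_i^t\mathsf D_iX_i+\sum_{j\ne i}c_j^t\mathsf D_j\mathsf D_iX_j\prec\eps$. For even $m$,
\[
\E\Sigma^m=\sum_ic_i^t\,\E\big[\mathsf D_iX_i\,\big(\Sigma^{m-1}-(\E_i\Sigma)^{m-1}\big)\big]
\le2m\sum_ic_i^t\norm{\mathsf D_iX_i}_m\norm{\mathsf D_i\Sigma}_m\norm\Sigma_m^{m-2}.
\]
Thus $\Sigma\prec\sqrt\eps$.
\end{proof}

We will use the following rules. A variable that is $O_\prec(\eps)$ is negligible, and in particular so is a product of two negligible variables. A variable dominated by a combination of absolute values of negligible variables, with deterministic weights of total mass $A^C$, is negligible. Finally, Lemma \ref{lem:avg} with $X_i=\ell(y_i;0)$ and \eqref{eq:wbound} show that $\norm{\wh_t}^2$ is at most $2A^2$ plus a negligible variable. Therefore
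\begin{equation}\label{eq:mult}
X\approx0\quad\Longrightarrow\quad(1+\norm{\wh_t}^2)X\approx0 .
\end{equation}

\subsection{The Self--Consistent Equations}\label{app:sc}
Let $s=t(i)$. Let $\psi_i$ and $\psi_i'$ be the values of $\psi$ and $\partial_z\psi$ at $(y_i;\vb_i^\top\vw_s^i;V_s^i)$. By the definition of $\psi$, we have $u_i=\psi(y_i;\vb_i^\top\wh_s+V_s^iu_i;V_s^i)$. Hence \eqref{eq:psi}, \eqref{eq:l2} and \eqref{eq:l3} give
\begin{equation}\label{eq:upsi}
u_i-\psi_i\prec\eps,\qquad\frac{\ell_i''}{1+\widehat V_s\ell_i''}-\psi_i'\prec\eps .
\end{equation}

Assume now case (G). The part of $\vb_i$ orthogonal to $\xb_s$ is independent of $(\vb_i^\top\xb_s,y_i)$. Integrating by parts in it gives, for every $\vv$ independent of sample $i$,
\begin{equation}\label{eq:gauss}
\E_i[\psi_i\vb_i^\top\vv]=d_s(x_s^i)\,\vv^\top\vw_s^i-\theta_s(x_s^i)\,\vv^\top\xb_s,\qquad
\E_i\psi_i^2=\beta_s(x_s^i)^2,\qquad\E_i\psi_i'=d_s(x_s^i).
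\end{equation}
This is the only use of Gaussianity in this appendix. From here on, $d_s,\theta_s,\beta_s,\mG,\vo$ and $\widetilde x$ are evaluated at $\widehat x$. By Lemma \ref{lem:loo}, $\widehat x_s-x_s^i\prec\eps$. So replacing $x^i,\vw^i$ by $\widehat x,\wh$ on the right sides of \eqref{eq:gauss} costs $O_\prec(\eps)$ when $\vv\prec1$.

Fix $t'$. We apply Lemma \ref{lem:avg} to the three families
\[
X_i=u_i\vb_i^\top\xb_{t'},\qquad X_i=u_i\vb_i^\top\wh_{t'},\qquad
X_i=\frac{\Gamma_{t's}}{\bar P}\,\frac{\ell_i''}{1+\widehat V_s\ell_i''}.
\]
By Lemma \ref{lem:loo}, each $X_i$ is $O_\prec(1)$ and changes by $O_\prec(\eps)$ when a sample $j\ne i$ is deleted. The resulting variable does not depend on sample $j$, so $\mathsf D_jX_i\prec\eps$. We compute $\E_iX_i$ from \eqref{eq:upsi} and \eqref{eq:gauss}. For the second family, we first use \eqref{eq:l2} to write
\[
X_i=\psi_i\vb_i^\top\vw_{t'}^i-\kappa_s\Gamma^i_{t's}\psi_i^2+O_\prec(\eps).
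\]
The first two families appear in \eqref{eq:kkt}. The third appears, through \eqref{eq:l3}, in the resolvent identity
\[
\Gamma_{t't}=P_{t't}-\sum_ic_i^t\,\ell_i''\,\vb_i^\top\mR_{t',t(i)}\vb_i/k .
\]
We obtain
\begin{align*}
\xb_{t'}^\top\wh_t&\approx\sum_sP_{ts}\big(\theta_s\,\xb_{t'}^\top\xb_s-d_s\,\xb_{t'}^\top\wh_s\big),\\
\wh_{t'}^\top\wh_t&\approx\sum_sP_{ts}\big(\theta_s\,\wh_{t'}^\top\xb_s+\kappa_s\Gamma_{t's}\beta_s^2-d_s\,\wh_{t'}^\top\wh_s\big),\\
\Gamma_{t't}/\bar P&\approx\sum_sP_{ts}\big(1_{\{s=t'\}}-d_s\Gamma_{t's}\big)/\bar P .
\end{align*}
Lemma \ref{lem:max}(d) solves these three linear systems:
\[
\xb_{t'}^\top\wh_t\approx\ip{\xb_{t'}}{\vo_t},\qquad
\norm{\wh_t}^2\approx\sum_sG_{ts}\big(\theta_s\,\wh_t^\top\xb_s+\kappa_s\Gamma_{ts}\beta_s^2\big),\qquad
\frac{\Gamma_{t't}}{\bar P}\approx\frac{G_{t't}}{\bar P}.
\]
Substitute the first and third relations into the second. This is allowed by \eqref{eq:growth}, \eqref{eq:mult}, $G_{ts}\le P_{ts}$ and $\kappa_s\bar P\le A$. The result is $\norm{\wh_t}^2\approx\norm{\vo_t}^2$. We also have $\widehat q_t\approx\widetilde q_t$ and $\beta_t(\widehat V_t-\widetilde V_t)\approx0$. Moreover,
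\[
\widehat q_t^{\,2}-\widetilde q_t^{\,2}=2\widehat q_t(\widehat q_t-\widetilde q_t)-(\widehat q_t-\widetilde q_t)^2\approx0 .
\]
Thus the residual $\eta_t$ of Lemma \ref{lem:det} at $\widehat x$ is negligible. Taking expectations in Lemma \ref{lem:det}(ii) proves Theorem \ref{thm:gen}(b). The first choice of $f$ there also gives
\begin{equation}\label{eq:eighth}
\Delta_t\prec k^{-1/8}.
\end{equation}

\section{Non--Gaussian Inputs}\label{app:univ}
Assume case (N). Since $\xb_t$ is a unit vector, $\tau\ge\eps$. We may assume $\tau\le1$, because $\Delta_t\prec1$.

In both validation models, replacing $y$ by $y'$ changes $\psi$ and $\partial_z\psi$ by at most
\begin{equation}\label{eq:ylip}
A^C(1+|z|)\,|y-y'| .
\end{equation}
For regression this holds because they depend on $z-y$. For classification it follows from \eqref{eq:psi} and $|y-y'|\in\{0,2\}$. Also, for a centered Gaussian $X'$, any $X$ and any $h>0$,
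\begin{equation}\label{eq:sign}
\mathbb P(\sign X\ne\sign X')\le h/\norm{X'}_2+\norm{X-X'}_1/h .
\end{equation}

\begin{lemma}\label{lem:clt}
Let the rows of $\bs U\in\R^{3\times p}$ have norm at most $M$ and entries bounded by $\iota$, and let the first row be $\vxi_s^\top$. An input $\va$ and a standard Gaussian $\vg$ can be coupled so that
\[
\norm{\bs U\va-\bs U\vg}_4+\norm{\varphi(\va^\top\vxi_s)-\varphi(\vg^\top\vxi_s)}_4\le(A(1+M))^C\iota^c .
\]
\end{lemma}
\begin{proof}
We may assume $\iota\le1$. Convolve a $1$--Lipschitz function on $\R^3$ with a Gaussian density of scale $h$. This changes it by at most $Ch$ and bounds its third derivatives by $C/h^2$. Replace the entries of $\va$ by those of $\vg$ one at a time, as in Lindeberg's method. The cubed norms of the columns of $\bs U$ sum to at most $CM^2\iota$. So the expectations of the original function at $\bs U\va$ and $\bs U\vg$ differ by at most $C(h+A^3M^2\iota/h^2)$. With $h=\iota^{1/3}$, Kantorovich duality gives a coupling such that $\norm{\bs U\va-\bs U\vg}_1\le CA^3(1+M)^2\iota^{1/3}$. We conclude with $\norm\cdot_4\le\norm\cdot_1^{1/7}\norm\cdot_8^{6/7}$ and, for sign labels, with \eqref{eq:sign} and $\norm{\vxi_s}\ge1/A$.
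\end{proof}

\begin{lemma}\label{lem:deloc}
For every $t$, $\norm{\wh_t}_\infty\prec\tau^c$.
\end{lemma}
\begin{proof}
Fix a coordinate $l\in\cS$. Lemma \ref{lem:avg} with $X_i=u_ib_{il}$, together with \eqref{eq:kkt} and \eqref{eq:upsi}, gives
\[
\widehat w_{t,l}=-\sum_ic_i^t\,\E_i[\psi_ib_{il}]+O_\prec(\sqrt\eps).
\]
Let $s=t(i)$. Let $z^\circ$ and $y^\circ$ be the values of $\vb_i^\top\vw_s^i$ and $y_i$ when $b_{il}$ is set to zero. Omitting the argument $V_s^i$, write
\[
\psi_i=\psi(y^\circ;z^\circ)+\big[\psi_i-\psi(y_i;z^\circ)\big]+\big[\psi(y_i;z^\circ)-\psi(y^\circ;z^\circ)\big].
\]
The first term is independent of $b_{il}$ and contributes nothing to $\E_i[\psi_ib_{il}]$. Since $0\le\partial_z\psi\le A$, the second contributes $d_{il}w^i_{s,l}$ for some $d_{il}\in[0,A]$. For the third, the arguments of $\varphi$ in $y_i$ and $y^\circ$ differ by at most $\tau|b_{il}|$. By Lemma \ref{lem:clt}, both are within $A^C\tau^c$ of $\vg^\top\vxi_s$ in $L^1$. Using \eqref{eq:sign} for sign labels, we get $\norm{y_i-y^\circ}_2\le A^C\tau^c$. By \eqref{eq:ylip}, the third term contributes at most $A^C(1+\norm{\vw_s^i})\tau^c$ in absolute value, a bound that does not depend on $l$.

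Replace $w^i_{s,l}$ by $\widehat w_{s,l}$ using \eqref{eq:l1}. The vector $f=(\widehat w_{t,l})_t$ then satisfies $f=-\mP\mD f+h$, where $D_{ss}$ is the average of $d_{il}$ over task $s$. Here $|h_t|\le B_t+B_{t,l}'$, with $B_t\prec\tau^c$ not depending on $l$ and $B_{t,l}'\prec k^{-1/4}$. Since
\[
\norm{\max_lB_{t,l}'}_m\le k^{1/20}\max_l\norm{B_{t,l}'}_{20m},
\]
we have $\max_lB_{t,l}'\prec k^{-1/5}$. Lemma \ref{lem:max}(d) with $g=0$ completes the proof.
\end{proof}

By \eqref{eq:l1}, the same bound holds for $\vw_t^i$. Condition on the samples other than $i$, and apply Lemma \ref{lem:clt} with the rows $\vxi_s$, $\vw_s^i$ and $\vv\in\{\xb_{t'},\vw_{t'}^i\}$, padded with zeros. In view of \eqref{eq:psi} and \eqref{eq:ylip}, the three identities \eqref{eq:gauss} hold for these $\vv$ up to $O_\prec(\tau^c)$. The argument of Appendix \ref{app:sc} is then unchanged, with $O_\prec(\tau^c)$ in place of negligible errors. It gives $\eta_t\prec\tau^c$, and Lemma \ref{lem:det}(ii) gives $\Delta_t\prec\tau^c$.

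\section{Non--Smooth Losses}\label{app:ns}
Let $\ell$ satisfy only Assumption \ref{as:loss}, and let $h\in(0,1]$. Let $\ell_h(y;\cdot)$ be the convolution of $\ell(y;\cdot)$ with the logistic density $\varrho_h$ of scale $h$. This density is symmetric, and $\varrho_h(x)\le e^{-|x|/h}/h$ and $|\varrho_h'|\le\varrho_h/h$. Therefore $0\le\ell_h-\ell\le CAh$. The function $\ell_h''$ is the convolution of $\varrho_h$ with the positive measure $d\ell'$, which gives mass at most $2A$ to each interval $(x,x+1]$. Hence $\ell_h''\le CA/h$ and $|\ell_h'''|\le\ell_h''/h$. So $\ell_h$ is smooth, and all assumptions hold with $CA/h$ in place of $A$. The form of the validation models is preserved.

Passing from $\ell$ to $\ell_h$ changes $\ell^\star$, each $\Lambda_t$ and the empirical loss of each task by at most $CAh$, uniformly. Suppose that two convex functions are within $\delta$ of each other, and have subgradients $\bs N$ at $\vw$ and $\bs N'$ at $\vw'$, respectively. Adding the two subgradient inequalities gives $\ip{\bs N-\bs N'}{\vw-\vw'}\ge-2\delta$. Let $\vz$ be the difference between the solutions for $\ell$ and $\ell_h$, either of \eqref{eq:mtl} or of \eqref{eq:det}. Then $\ip{\vz_t}{(\mK\vz)_t}\le CAh$ for every $t$, and Lemma \ref{lem:max}(b) gives $\norm{\vz_t}\le CA\sqrt h$.

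In case (G), \eqref{eq:eighth} now gives $\Delta_t\prec\sqrt h+h^{-C}k^{-1/8}$. Taking $h$ to be a small power of $1/k$ proves Theorem \ref{thm:gen}(a). In case (N), taking $h$ to be a small power of $\tau$ proves Theorem \ref{thm:gen}(c). It also extends Lemma \ref{lem:deloc} to non--smooth losses.

\section{The Generalization Error and the Sharpness of the Rate}\label{app:err}
For regression, $\cE_t(q,r)=\E Y_t^2-2q\E[S_tY_t]+q^2+r^2$. The error depends only on the covariance of the test input, so $\widehat\cE_t=\cE_t(\widehat q_t,\widehat r_t)$ in case (N) as well. By \eqref{eq:obound},
\[
|\widehat\cE_t-\cE_t(q_t^\star,r_t^\star)|\le A^C\Delta_t+\Delta_t^2\le A^C\Delta_t+\Delta_t^4 .
\]
This gives all three bounds, using \eqref{eq:eighth} for the last term in part (b).

For classification, two Gaussian linear forms have different signs with probability equal to their angle divided by $\pi$. Hence
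\[
\chi(q_t^\star,r_t^\star)\,|\cE_t(\widehat q_t,\widehat r_t)-\cE_t(q_t^\star,r_t^\star)|\le\Delta_t,
\]
which settles case (G). In case (N), apply Lemma \ref{lem:clt} to the test input with the rows $\vxi_t$ and $\wh_t$. Lemma \ref{lem:deloc} and \eqref{eq:sign} give $\chi(\widehat q_t,\widehat r_t)\,|\widehat\cE_t-\cE_t(\widehat q_t,\widehat r_t)|\prec\tau^c$. The errors lie in $[0,1]$, and the two values of $\chi$ differ by at most $\Delta_t$. This completes the proof of Theorem \ref{thm:gen}.

\emph{Lower bounds on $r_t^\star$.} At a fixed point, $(r_t^\star)^2\ge\sum_s\kappa_s\beta_s^2G_{ts}^2$. We have $G_{tt}\ge1/(K_{tt}+d_t)$ and $\sum_sG_{ts}(\gamma_1+d_s)=1$. These facts and Cauchy--Schwarz give \eqref{eq:r0}. Next, $|\ell'(Y;Z)|\le(1+AV)|\psi|$, so $\beta_s\ge\norm{\ell'(Y_s;Z)}_2/(1+A^2)$. For the squared loss, $\norm{Y_s-Z}_2^2\ge\E Y_s^2-(\E[S_sY_s])^2$. The right side equals $\norm{\vxi_{s,\cS^c}}^2$ for regression and is at least $1-2/\pi$ for classification. For the logistic loss, $|\ell'|\ge1/(1+e)$ on the event $|Z|\le1$, which has probability at least $c/A$ by \eqref{eq:obound}.

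\emph{Optimality.} Take least squares regression with Gaussian inputs, $T=1$, $n=k$, $\gamma_1=1$ and $\norm{\vxi_{1,\cS}}=\norm{\vxi_{1,\cS^c}}=1$. Then $r_0\ge c$. Let $\bs Q=\frac1n\sum_i\vb_i\vb_i^\top$. Given the $\vb_i$, the variance of $\widehat q_1$ is
\[
\frac1k\,\xb_1^\top\bs Q(\bs Q+\mI)^{-2}\xb_1\ge\frac{\xb_1^\top\bs Q\xb_1}{k(1+\norm{\bs Q})^2}.
\]
With probability at least $c$, we have $\xb_1^\top\bs Q\xb_1\ge1/2$ and $\norm{\bs Q}\le C$. Hence $\norm{\widehat q_1-q}_2\ge ck^{-1/2}$ for every deterministic $q$.

\section{Specializing the Results to Section \ref{sec:sym}}\label{app:sym}
\begin{proof}[Proof of Theorem \ref{thm:sym}]
Consider a reference version of \eqref{eq:map}, marked by $\circ$. In it, the labels are given by \eqref{eq:Y}, and the unit vectors $\xb_t^\circ\in\R^{T+1}$ have pairwise inner products $\rho$. If $x_1=\dots=x_T$, then $\mG^\circ$ has the eigenvalue $g_0$ on $\bs1$ and $g_1$ on its orthogonal complement. The Gram matrix of the $\xb_t^\circ$ has the eigenvalues $T\rho_T$ and $1-\rho$ on the same spaces. So the map preserves such $x$, and its fixed point equations there are \eqref{eq:sym}. The degree argument of Lemma \ref{lem:det}(i), applied on this subspace, gives a solution. The same lemma gives the uniqueness of $(q^\star,r^\star)$.

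Conditionally on the hidden vectors, Appendix \ref{app:sc} shows that the residual $\eta_t$ of $\widehat x$ is negligible. We now bound the residual $\eta_t^\circ$ of $\widehat x$ for the reference map. Concentration on the sphere gives
\[
\vxi_{s,\cS}^\top\vxi_{t,\cS}=\frac kp\big(1+\sigma^21_{\{s=t\}}\big)+O_\prec(\eps),\qquad\norm{\vxi_t}^2=\frac1\rho+O_\prec(\eps).
\]
Since $p\le Ak$, it follows that $\xb_s^\top\xb_t=\rho+O_\prec(\eps)$ for $s\ne t$. Realize $Y_t$ as $\varphi(\norm{\vxi_{t,\cS}}S+\norm{\vxi_{t,\cS^c}}S')$. Using \eqref{eq:sign} for sign labels, its $L^4$ distance from $Y$, given the hidden vectors, is $O_\prec(k^{-c})$. By \eqref{eq:ylip}, the two versions of $d_t$, $\theta_t$ and $\beta_t^2$ at $\widehat x_t$ differ by $O_\prec(k^{-c})$. The resolvent identity then gives
\[
G_{ts}-G_{ts}^\circ\prec k^{-c}(\mP^2)_{ts},
\]
and $\mP^2$ has row sums at most $A^2$ and entries at most $A\bar P$. Insert these estimates in
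\[
\widetilde q_t=\sum_sG_{ts}\theta_s\,\xb_s^\top\xb_t,\qquad
\norm{\vo_t}^2=\sum_{s,s'}G_{ts}G_{ts'}\theta_s\theta_{s'}\,\xb_s^\top\xb_{s'}+\sum_s\kappa_sG_{ts}^2\beta_s^2,\qquad
\widetilde V_t=\kappa_tG_{tt}.
\]
We obtain $\eta_t^\circ\prec k^{-c}$. This comparison does not need equal sample sizes, so it applies to the model of \cite[Theorem 2]{ADS} as well.

Lemma \ref{lem:det}(ii) for the reference map gives $|\widehat q_t-q^\star|+|\widehat r_t-r^\star|\prec k^{-c}$. The coupling of the labels gives $\cE_t(\widehat q_t,\widehat r_t)-\cE(\widehat q_t,\widehat r_t)\prec k^{-c}$. The continuity estimates of Appendix \ref{app:err}, applied to $\cE$, finish the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:few}]
Under \eqref{eq:few}, Theorem \ref{thm:sym} applies with a fixed $A$, and the solutions of \eqref{eq:sym} are bounded. We have $\rho_T\to\rho$, $g_1\to0$ and $\kappa g_1\to\nu$. So every limit point $(q,r,V)$ solves \eqref{eq:fewsys}.

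Write $S=\sqrt\rho\,S_0+\sqrt{1-\rho}\,S_1$ with independent standard Gaussian $S_0,S_1$. Then $(S_0,Y)$ is the pair associated with the single task in the statement. Put $q'=\sqrt\rho\,\theta g_0$ and $r'=\sqrt{\kappa_0}\,\beta g_0$. Comparing covariances shows that $(q'S_0+r'H,Y)$ has the law of $(qS+rH,Y)$. The Moreau envelope of $\mathcal M_\ell(\cdot\,;\cdot\,;\nu)$ with parameter $V-\nu$ is $\mathcal M_\ell(\cdot\,;\cdot\,;V)$. Hence the single task has the same $d$, $\beta$ and generalization error at $(q',r',V-\nu)$.

The first identity in \eqref{eq:gauss}, applied to the Gaussian vector $(S_0,S_1,H)$, gives $\E[S_0\psi]=dq'-\sqrt\rho\,\theta$. The value of $\theta$ for the single task is therefore $\sqrt\rho\,\theta$. So $(q',r',V-\nu)$ is a fixed point of \eqref{eq:map} with $T=1$. The loss $\mathcal M_\ell(\cdot\,;\cdot\,;\nu)$ is smooth, since its second and third derivatives are $\ell''/(1+\nu\ell'')$ and $\ell'''/(1+\nu\ell'')^3$. By Lemma \ref{lem:det}(i), $(q',r')$ is given by the unique solution of \eqref{eq:det} for that task. All limit points thus have the stated generalization error.
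\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dd}]
Write $\cE=\cE(q^\star,r^\star)$. Here $\psi=(Z-Y)/(1+V)$, so $d=1/(1+V)$, $\theta=d\sqrt{k/(p\rho)}$ and $\beta^2=d^2\cE$. Put $a=\kappa dg_0/T$ and $b=\kappa(1-1/T)dg_1$. The first equation in \eqref{eq:sym} says that $a+b=1-d$. The other two give
\[
\cE=\frac{1-\frac kp+\frac kp\big[\rho_T(1-dg_0)^2+(1-\rho_T)(1-dg_1)^2\big]}{\rho\,J},\qquad J=1-a\,dg_0-b\,dg_1 .
\]
The numerator lies in $[1-k/p,1]$. Since $dg_1\le dg_0\le1$, we have $J\ge\max\{d,1-dg_0\}$.

If $\kappa>T$, then $dg_0=aT/\kappa\le T/\kappa$, so $J\ge1-T/\kappa$.

If $\kappa<T$, then $1-d\le\kappa/T+\kappa d/\gamma_2$, so $J\ge d\ge(1-\kappa/T)/(1+\kappa/\gamma_2)$.

If $\kappa=T$, then $a=dg_0$ and $d\le1-a=\gamma_1/(\gamma_1+d)$, so $d\le\sqrt{\gamma_1}$. Hence
\[
J\le1-a^2\le2(d+b)\le2(1+T/\gamma_2)\sqrt{\gamma_1}\to0 .\qedhere
\]
\end{proof}

\end{document}
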